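# A short existence proof for games with distributionally robust joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the Nash equilibrium existence theorem of Peng, Lisser, Singh, Gupta and Balachandar, including its application to four moments based uncertainty sets with independent rows. The feasible sets are assumed non-empty, the underlying strategy sets are compact and convex before and after taking logarithms, and the moment data are entrywise nonnegative. Each payoff is continuous, and is concave and non-increasing in the player's own strategy. The main observation is that the reciprocal of the worst-case probability is built from the coordinates by sums, products and square roots, with no subtraction. Hölder's inequality then shows that feasibility is preserved by geometric means, and Brouwer's theorem gives an equilibrium. No auxiliary variables, KKT conditions or duality are needed. We also show that continuity of the payoffs, which the original proof uses, does not follow from the original hypotheses and cannot be omitted.

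**Keywords** Chance-constrained game · Nash equilibrium · Distributionally robust optimization · Geometric mean.

## 1 Introduction

Nash [10] proved that finite games have equilibria in mixed strategies. Existence was then extended to continuous concave games on compact convex strategy sets [3, 5, 11]. These results need not apply when strategies are restricted by a joint chance constraint, since the feasible set may fail to be convex.

Peng, Singh and Lisser [13] overcame this difficulty for independent normal rows by a logarithmic change of variables. Mixture distributions were treated in [14]. Peng et al. [12] considered the distributionally robust chance-constrained game (DRCCG), in which the distribution of each row is only partially known. Their Theorem 1 gives an equilibrium when the feasible sets have convex and compact logarithmic reformulations. Their Corollary 1 applies it to four moments based uncertainty sets. Most of the work lies in constructing the reformulations, which carry auxiliary variables that divide the risk among the rows and, for nonnegative support, dual variables as well. Reformulations of the same kind are used for geometric programs in [8] and in the recent paper [16].

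In this paper, we prove both results without constructing any reformulation. We write down the worst-case probability of each row and expand its reciprocal in a geometric series. This settles the four uncertainty sets together. Table 1 compares the two proofs. The only non-elementary result that our proof quotes is Brouwer's theorem on a simplex.

**Table 1:** Comparison of the proofs

| Step | Proof in [12] | Present proof |
|---|---|---|
| Joint constraint | Risk allocation variables | A product of scalar functions |
| Two-moments sets | Quoted reformulations, Chebyshev's inequality, KKT conditions | Cantelli's inequality and a two-point variable |
| Nonnegative support | Moment duality, then linear programming duality | Markov's inequality and a two-point variable |
| Convexity | Three systems in enlarged spaces | One geometric series and Hölder's inequality |
| Equilibrium | Debreu–Fan theorem for a transformed game | AM–GM inequality and Brouwer's theorem |

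The ingredients are classical. The idea of working on a logarithmic scale is that of [12, 13]. The rules in Lemma 1 go back at least to Kingman [7]; see [1], which also treats power series with nonnegative coefficients. The bounds in Lemma 2 and their sharpness are known [2, 4, 9], and the passage from a scalar to a vector distribution is the projection idea of Popescu [15]. The fixed point argument is that of Nikaidô and Isoda [11], with geometric means in place of arithmetic means. Our contribution is the direct treatment of the joint constraint in Lemma 3, which we have not seen in the literature on these games, and the shorter proof that results.

One hypothesis requires a correction. The proof in [12] starts by asserting that the worst-case expected payoffs are continuous. This does not follow from the assumptions listed there, and without it the theorem is false. We therefore state continuity explicitly. We add no other hypothesis to the theorem or its corollary.

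Section 2 describes the model, and Section 3 contains the proof. Section 4 gives the counterexample concerning continuity, and Section 5 concludes.

## 2 The model

Let $I=\{1,\dots,n\}$ be the set of players. Player $i$ chooses $x^i$ from a convex and compact set $X^i\subset\mathbb R^{m_i}_{++}$. We put $X=\prod_i X^i$ and write $x^{-i}$ for the strategies of the other players. The payoff of player $i$ is
$$u_i(x)=\inf_{P\in\mathcal P_i}\mathbb E_P[v_i(x,\xi)],$$
where $\mathcal P_i$ is a family of distributions of a random vector $\xi$.

Player $i$ also has a random $K_i\times m_i$ matrix $A^i$, whose distribution lies in an uncertainty set $\mathcal D_i$, a vector $b^i\in\mathbb R^{K_i}$ and a level $\alpha_i\in(0,1)$. The feasible strategy set is
$$S^i=\Big\{x^i\in X^i \;\Big|\; \inf_{F\in\mathcal D_i}\mathbb P_F\{A^ix^i\le b^i\}\ge\alpha_i\Big\}.$$
As in [12], every $S^i$ is assumed non-empty. A point $x\in S=\prod_iS^i$ is a Nash equilibrium if $u_i(z^i,x^{-i})\le u_i(x)$ for all $i\in I$ and $z^i\in S^i$.

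**Assumption 1** *Each $u_i$ is real valued and continuous on $X$, and is concave in $x^i$.*

In [12], $v_i$ is concave in $x^i$, and this property passes to expectations and to their infimum. Continuity is discussed in Section 4.

## 3 Existence of Nash equilibrium

Products, powers, logarithms and inequalities of vectors are taken coordinatewise, and $c_+=\max\{c,0\}$. A set $U\subset\mathbb R^m_{++}$ is *geometrically convex* if $\log U$ is convex, that is, if $U$ contains all weighted geometric means of its points. A function $f:U\to[0,\infty)$ on such a set is *geometrically convex* if
$$f(x^tz^{1-t})\le f(x)^tf(z)^{1-t}\qquad\text{for all } x,z\in U,\ 0<t<1.$$
The sets $\{f\le c\}$ and $\{f<c\}$ are then geometrically convex.

**Lemma 1** *Nonnegative constants and coordinate functions are geometrically convex. Geometric convexity of functions is preserved by products, positive powers, finite sums and pointwise convergent series.*

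*Proof* The claims about sums and series follow from Hölder's inequality,
$$\sum_r f_r(x)^tf_r(z)^{1-t}\le\Big(\sum_rf_r(x)\Big)^t\Big(\sum_rf_r(z)\Big)^{1-t}.$$
The other claims are immediate from the definition. □

### 3.1 Moments based uncertainty sets

In this subsection we fix a player and omit the index $i$. Consider a row $a^T$ of $A$ with right-hand side $b$. The four uncertainty sets of [12] consist of all distributions of $a$ that satisfy, respectively:

- **(D1)** $\mathbb Ea=\mu$ and $\operatorname{Cov}a=\Sigma$, where $\Sigma\succeq0$.
- **(D2)** $\mathbb Ea=\mu$ and $\operatorname{Cov}a\preceq\Sigma$, where $\Sigma\succ0$.
- **(D3)** $(\mathbb Ea-\mu)^T\Sigma^{-1}(\mathbb Ea-\mu)\le\gamma_1$ and $\operatorname{Cov}a\preceq\gamma_2\Sigma$, where $\Sigma\succ0$, $\gamma_1\ge0$ and $\gamma_2>0$.
- **(D4)** $\mathbb Ea=\mu$ and $a\ge0$ almost surely. In this case $b>0$ is assumed.

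**Assumption 2** *For every row, the entries of $\mu$ and, in (D1)–(D3), of $\Sigma$ are nonnegative.*

Let $p(x)$ be the infimum of $\mathbb P\{a^Tx\le b\}$ over the uncertainty set of the row. For (D1)–(D3), define
$$\sigma(x)=\sqrt{x^T\Sigma x},\qquad M(x)=\mu^Tx+\sqrt{\gamma_1}\,\sigma(x),\qquad s(x)=\sqrt{\gamma_2}\,\sigma(x),$$
with $\gamma_1=0$ and $\gamma_2=1$ in (D1) and (D2). For (D4), define $M(x)=\mu^Tx$. Under Assumption 2, Lemma 1 shows that $M$ and $s$ are geometrically convex on $\mathbb R^m_{++}$. Moreover, $s>0$ there unless $\Sigma=0$.

**Lemma 2** *Let Assumption 2 hold and let $x\in\mathbb R^m_{++}$. Then*
$$p=\frac{(b-M)_+^2}{(b-M)_+^2+s^2}\quad\text{for (D1)–(D3) with }\Sigma\ne0,\qquad\qquad p=\Big(1-\frac Mb\Big)_+\quad\text{for (D4)}.$$

*Proof* Consider (D1)–(D3), and put $\delta=(b-M)_+$. For every admissible distribution, $a^Tx$ has mean at most $M$, by the Cauchy–Schwarz inequality, and variance at most $s^2$. If $\delta>0$, then $Z=a^Tx-\mathbb Ea^Tx$ satisfies Cantelli's inequality
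$$\mathbb P\{a^Tx>b\}\le\mathbb P\{Z>\delta\}\le\frac{\mathbb E(\delta Z+s^2)^2}{(\delta^2+s^2)^2}\le\frac{s^2}{\delta^2+s^2}.$$
Thus $p\ge\delta^2/(\delta^2+s^2)$, which also holds trivially when $\delta=0$.

For the reverse inequality, let $w=\Sigma x/\sigma$. The matrix $\Sigma-ww^T$ is positive semidefinite by the Cauchy–Schwarz inequality, and it annihilates $x$. Let $G$ be a centered normal vector with this covariance, so that $G^Tx=0$ almost surely. Fix $t>\delta/s$. Independently of $G$, let $\eta$ equal $t$ with probability $1/(1+t^2)$ and $-1/t$ otherwise. Then $\eta$ has mean $0$ and variance $1$, so
$$a=\mu+\sqrt{\gamma_1}\,w+\sqrt{\gamma_2}\,(\eta w+G)$$
has mean $\mu+\sqrt{\gamma_1}\,w$ and covariance $\gamma_2\Sigma$. Its distribution is admissible; for (D3), note that $w^T\Sigma^{-1}w=1$. Since $a^Tx=M+s\eta$ exceeds $b$ when $\eta=t$, we get $p\le t^2/(1+t^2)$. Now let $t\downarrow\delta/s$.

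For (D4), Markov's inequality gives $p\ge(1-M/b)_+$, which settles the case $M=0$. Otherwise, take $0<\theta<\min\{1,M/b\}$, and let $a$ equal $\mu/\theta$ with probability $\theta$ and $0$ otherwise. This distribution is admissible and gives $p\le1-\theta$. Now let $\theta\uparrow\min\{1,M/b\}$. □

We say that the rows are *independent* if $\mathcal D$ consists of all products of row distributions, each taken from the uncertainty set of its row. Indexing the rows by $k$, we then have
$$\inf_{F\in\mathcal D}\mathbb P_F\{Ax\le b\}=\prod_kp_k(x).\tag{1}$$

**Lemma 3** *Suppose that the rows of a player are independent, each is of one of the types (D1)–(D4), and Assumption 2 holds. If the player's set $X$ is compact and geometrically convex, then so is the feasible set $S$.*

*Proof* A row with $\Sigma=0$ is the deterministic constraint $\mu^Tx\le b$. Intersecting $X$ with it preserves compactness and geometric convexity, so we may discard such rows. The remaining $p_k$ are continuous by Lemma 2. Hence $S$ is compact by (1).

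Since $\alpha>0$, Lemma 2 places $S$ inside the geometrically convex set
$$U=\{x\in X\mid M_k(x)<b_k\text{ for all }k\}.$$
On $U$ we have $0\le M_k<b_k$, and therefore
$$R_k:=\frac{b_k}{b_k-M_k}=\sum_{r\ge0}\Big(\frac{M_k}{b_k}\Big)^r,\qquad
\frac1{p_k}=\begin{cases}1+(s_kR_k/b_k)^2&\text{for (D1)–(D3)},\\ R_k&\text{for (D4)}.\end{cases}\tag{2}$$
By Lemma 1, $\prod_k(1/p_k)$ is geometrically convex on $U$. By (1), $S$ is its sublevel set at height $1/\alpha$. □

### 3.2 The existence theorem

We return to the $n$-player game. The monotonicity condition of [12] is the following.

**Assumption 3** *If $x^i\le\bar x^i$ in $X^i$, then $u_i(x^i,x^{-i})\ge u_i(\bar x^i,x^{-i})$ for every $x^{-i}$.*

Theorem 1 of [12] requires a convex and compact logarithmic reformulation of $S^i$, possibly with auxiliary variables. The projection of such a reformulation is $\log S^i$, which is then convex and compact. Thus that requirement implies condition 2 below.

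**Theorem 1** *Consider an $n$-player DRCCG with $\alpha\in(0,1)^n$ in which*

1. *the payoffs satisfy Assumptions 1 and 3,*
2. *each $S^i$ is non-empty, compact and geometrically convex.*

*Then the game has a Nash equilibrium.*

*Proof* For $x,z\in S$, let
$$\Psi(x,z)=\sum_{i\in I}\big[u_i(z^i,x^{-i})-u_i(x)\big].$$
Suppose that there is no equilibrium. Then the relatively open sets $\{x\in S\mid\Psi(x,z)>0\}$, $z\in S$, cover $S$. By compactness, finitely many of them, given by $z_1,\dots,z_L$, already cover $S$.

For $\lambda$ in the probability simplex of $\mathbb R^L$, put $x(\lambda)=\prod_lz_l^{\lambda_l}\in S$. The map
$$\lambda\mapsto\left(\frac{\Psi(x(\lambda),z_l)_+}{\sum_j\Psi(x(\lambda),z_j)_+}\right)_{l=1}^L$$
sends the simplex continuously into itself. By Brouwer's theorem it has a fixed point $\lambda$. Write $x=x(\lambda)$. Since $\lambda_l>0$ only if $\Psi(x,z_l)>0$, we have $\sum_l\lambda_l\Psi(x,z_l)>0$.

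On the other hand, the AM–GM inequality gives $x\le\bar z:=\sum_l\lambda_lz_l\in X$. Concavity and Assumption 3 yield
$$\sum_l\lambda_lu_i(z_l^i,x^{-i})\le u_i(\bar z^i,x^{-i})\le u_i(x),\qquad i\in I.$$
Summing over $i$ gives $\sum_l\lambda_l\Psi(x,z_l)\le0$, a contradiction. □

Lemma 3 and Theorem 1 now give Corollary 1 of [12]. Geometric convexity of $X^i$ is a standing hypothesis there, introduced in its Section 3.2.1.

**Corollary 1** *Consider an $n$-player DRCCG with $\alpha\in(0,1)^n$ and non-empty feasible sets in which*

1. *the payoffs satisfy Assumptions 1 and 3,*
2. *each $X^i$ is geometrically convex,*
3. *the rows of each $A^i$ are independent, each is of one of the types (D1)–(D4), and Assumption 2 holds.*

*Then the game has a Nash equilibrium.*

This completes the proof of both results. The following remarks are not needed for it.

*Remark 1* If all rows are of type (D4), each $S^i$ is convex, because $\sum_k\log(1-M_k/b_k)$ is concave. Taking $x(\lambda)=\sum_l\lambda_lz_l$ in the proof of Theorem 1 then gives an equilibrium without Assumption 3 and without geometric convexity of $X^i$.

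*Remark 2* The paper [12] also considers a $\phi$-divergence ball around a distribution with independent rows $N(\mu_k,\Sigma_k)$, $\Sigma_k\succ0$. That case is handled separately there, by reduction to [13]. By Theorem 1 of [6], the robust constraint is equivalent to the chance constraint for the reference distribution at an adjusted level $\hat\alpha$, which depends only on $\alpha$, $\phi$ and the radius. With $\Phi$ the standard normal distribution function, it reads
$$\prod_k\Phi\big((b_k-\mu_k^Tx)/\sigma_k(x)\big)\ge\hat\alpha.$$

Our argument covers this case when Assumption 2 holds, $X$ is geometrically convex and $\hat\alpha\ge\Phi(1)$. Take $M_k=\mu_k^Tx$ in the definitions of $U$ and $R_k$. The functions $\tau_k=\sigma_kR_k/b_k$ are geometrically convex on $U$, and every feasible point lies in $W=\{x\in U\mid\tau_k\le1\text{ for all }k\}$. The derivative of $h(y)=-\log\Phi(e^{-y})$ equals $t\Phi'(t)/\Phi(t)$ with $t=e^{-y}$. This expression is positive, and decreasing in $t$ for $t\ge1$, so $h$ is increasing and convex on $(-\infty,0]$. Hence $1/\Phi(1/\tau_k)=e^{h(\log\tau_k)}$ is geometrically convex on $W$. As in Lemma 3, the feasible set is compact and geometrically convex, and Theorem 1 applies.

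## 4 Continuity of the payoffs

Assumption 1 of [12] asks that $v_i$ be continuous and concave in $x^i$, that its expectations be finite, and that $\mathcal P_i$ be weakly compact. The next example meets these conditions and the remaining hypotheses of [12], but has no equilibrium.

*Example 1* Two players choose $x$ and $y$, respectively, from
$$C=\{z\in[1/2,2]^2\mid z_1z_2\ge1\}.$$
This set is compact, convex and geometrically convex. Each player has one row of type (D1), with $\mu=0$, $\Sigma$ the identity, $b=3$ and $\alpha_i=1/2$. Lemma 2 gives $p\ge9/17$ on $C$, so both feasible sets equal $C$.

Let each $\mathcal P_i$ consist of the standard exponential distribution alone. With $\delta=|y_1-1|$, put
$$v_1=-\tfrac14\big(1+3\delta e^{(1-\delta)\xi}\big)x_1-x_2,\qquad v_2=-x_1^{-2}y_1-y_2.$$
Both functions are continuous, and are linear and decreasing in the player's own strategy. The expectation of $\delta e^{(1-\delta)\xi}$ is $1$ if $\delta>0$ and $0$ if $\delta=0$. Thus $u_1=-x_1-x_2$ if $y_1\ne1$, and $u_1=-x_1/4-x_2$ if $y_1=1$.

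For $c\in[1/4,4]$, the unique minimizer of $cz_1+z_2$ on $C$ is $(c^{-1/2},c^{1/2})$. The best response of player 2 therefore has $y_1=x_1$. The best response of player 1 has $x_1=1$ if $y_1\ne1$, and $x_1=2$ if $y_1=1$. These conditions are incompatible.

Continuity of $u_i$ does hold if $v_i$ is continuous and
$$\lim_{R\to\infty}\ \sup_{x\in X,\,P\in\mathcal P_i}\mathbb E_P\big[|v_i(x,\xi)|\,\mathbf 1_{\|\xi\|>R}\big]=0.$$
Indeed, $u_i$ is then the uniform limit of the functions $\inf_P\mathbb E_P[v_i(x,\xi)\mathbf 1_{\|\xi\|\le R}]$. These are continuous because $v_i$ is uniformly continuous on compact sets. The condition holds, for instance, if the distributions in $\mathcal P_i$ are supported in one compact set.

## 5 Conclusion

We reproved the existence theorem of [12] and its corollary for moments based uncertainty sets, with the required continuity of the payoffs made explicit. Identity (2) replaces the separate convex reformulations by showing that geometric means of feasible strategies are feasible. For concave non-increasing payoffs, a geometric mean is at least as good as the corresponding arithmetic mean, and this is enough for the fixed point argument.
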